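# Weak convergence of a relaxed and inertial hybrid proximal point algorithm for accretive operators in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez's weak convergence theorem for the relaxed and inertial hybrid projection-proximal point algorithm is extended from Hilbert space to m-accretive operators with a zero in a uniformly convex Banach space with Fréchet differentiable norm. The relative error is measured by a Bregman-type criterion, which is a norm inequality in Hilbert space and follows from a pointwise inequality in $L^p$. Suppose that the proximal parameters and the relaxation factors $\rho_k\le 1$ are bounded away from zero, and that the inertial parameters lie in $[0,\alpha]$ with $\alpha<1$. Then either of two conditions gives weak convergence. The first is a summability condition on the extrapolation terms, which in Hilbert space and in $L^p$, $2\le p<\infty$, only requires square summability. The second is the bound $\rho_k\le(1-\alpha)^2/(1+\alpha)^2$, with no summability assumption. This bound is optimal for the class of spaces considered: every constant pair $(\alpha,\rho)$ that violates it admits a nonconstant periodic orbit in a finite-dimensional $\ell^p$ space. In each fixed $L^p$, $1<p<\infty$, sufficiently small constant inertia is nevertheless admissible without relaxation.

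**Key words.** Banach space, accretive operator, proximal point, inertia, relaxation, relative error, almost-orbit, weak convergence

**AMS subject classifications.** 47H06, 47J25, 65K05, 90C25

## 1. Introduction

Throughout, $X$ is a uniformly convex real Banach space whose norm is Fréchet differentiable away from the origin. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are examples. The operator $A:X\rightrightarrows X$ is *m-accretive*: for every $\lambda>0$, the resolvent $J_\lambda:=(I+\lambda A)^{-1}$ is single-valued, everywhere defined and nonexpansive. In Hilbert space this means that $A$ is maximal monotone. The problem under consideration is

$$\text{find } x\in S:=A^{-1}(\{0\}). \tag{1.1}$$

The proximal point algorithm $x^{k+1}=J_{\lambda_k}(x^k)$ is the basic method for (1.1); see [18]. Adding the relaxation of [12] and the inertial extrapolation of [2] leads to

$$y^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\rho_k)y^k+\rho_kJ_{\lambda_k}(y^k). \tag{RIPPA}$$

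The usual assumptions on the parameters are

$$\inf_k\lambda_k>0, \tag{1.2}$$

$$\alpha_k\ge0,\qquad \alpha:=\sup_k\alpha_k<1, \tag{1.3}$$

$$R_1:=\inf_k\rho_k>0,\qquad R_2:=\sup_k\rho_k<2. \tag{1.4}$$

Alvarez [1] combined RIPPA with the projection step of Solodov and Svaiter [20], so that resolvents need only be computed up to a fixed relative error. His main result [1, Thm. 2.2] gives weak convergence in Hilbert space when $S\neq\emptyset$, (1.2)–(1.4) hold, and

$$\sum\alpha_k\|x^k-x^{k-1}\|^2<\infty. \tag{1.5}$$

Later work concentrated on guaranteeing (1.5) in advance. For constant parameters it holds when

$$\rho<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}. \tag{1.6}$$

See [6] for exact iterations and [4, 5] for versions with relative errors. These results rest on identities for the Hilbert norm.

Less is known in Banach space. Weak convergence of the proximal point algorithm itself goes back to [9, 17]. The closest work on inertia that we know of is [11, 19]. It concerns uniformly convex spaces with smoothness of power type, and it controls the extrapolation terms by conditions that involve the iterates. Hybrid methods have also been developed for monotone operators from $X$ to $X^*$ [14], which form a different class.

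There are three obstacles to extending Alvarez's theorem. Accretivity does not produce separating hyperplanes. Opial's argument is unavailable in $L^p(0,1)$ for $p\ne2$ [16]. Finally, the literal extension is false: we show that any fixed overrelaxation can produce cycles in $\ell^p$ for large $p$, even without inertia or errors.

The first purpose of this paper is to give a hybrid scheme in $X$ that includes the algorithm of [1], and to prove its weak convergence. In Hilbert space and in $L^p$, $2\le p<\infty$, it suffices to assume (1.2)–(1.4) and

$$\sum\alpha_k^2\|x^k-x^{k-1}\|^2<\infty, \tag{1.7}$$

which is weaker than (1.5). The idea is to regard the error at each step as the value of a linear operator and then to freeze that operator. This turns an inexact step into an exact application of a nonexpansive map. The iterates are then shown to form an almost-orbit, in the spirit of [3, 15], of a family of nonexpansive maps.

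The second purpose is to find the Banach space counterpart of (1.6). We prove that no summability assumption is needed if

$$R_2\le\Big(\frac{1-\alpha}{1+\alpha}\Big)^2. \tag{1.8}$$

The parameters need not be monotone, and equality is allowed. Conversely, for constant parameters, (1.8) is necessary for RIPPA to converge in all the spaces considered. In Hilbert space (1.8) is more restrictive than (1.6); its interest is that it does not depend on the geometry of $X$. To our knowledge, neither its sufficiency nor its necessity has been established before.

Section 2 presents the scheme and the convergence theorem, and then shows that each fixed $L^p$ tolerates some constant inertia without relaxation. Section 3 proves that (1.8) is optimal.

## 2. Relaxed and inertial hybrid iteration with constant relative error

Fix an exponent $q>1$. We take $q=2$ in Hilbert space and $q=p$ in $L^p$. Put $\varphi(x):=\|x\|^q/q$ and

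$$G_v(h):=\varphi(v+h)-\varphi(v)-\langle\varphi'(v),h\rangle .$$

Each $G_v$ is convex and nonnegative, and $G_v(0)=0$. Accretivity gives $\langle\varphi'(w-w'),u-u'\rangle\ge0$ whenever $u\in A(w)$ and $u'\in A(w')$.

We have $G_v(h)\ge\varphi(v)+\varphi(v+h)-2\varphi(v+h/2)$, and $\varphi$ is uniformly convex on bounded sets [23]. Therefore

$$(v_k),(h_k)\text{ bounded and }G_{v_k}(h_k)\to0\quad\Longrightarrow\quad h_k\to0. \tag{2.1}$$

The smoothness of $X$ is measured by

$$\psi(s):=\sup\{G_v(h):\|v\|\le1,\ \|h\|\le s\}.$$

This function is nondecreasing and $\psi(s)\ge s^q/q$. By homogeneity, for $c\ge1$,

$$G_v(h)\le\max\{c,\|v\|\}^q\,\psi(\|h\|/c),\qquad \psi(cs)\le c^q\psi(s). \tag{2.2}$$

Let $\mathcal L$ be the set of linear maps $L:X\to X$ such that

$$G_v(Lh)\le G_v(h)\qquad\text{for all }v,h\in X.$$

The set $\mathcal L$ is convex and contains $0$ and $I$. Taking $v=0$ shows that $\|L\|\le1$ for $L\in\mathcal L$. We write $e\preceq h$ if $e=Lh$ for some $L\in\mathcal L$.

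Given a tolerance $\sigma\in[0,1)$ and points $x^{-1},x^0\in X$, the scheme is the following.

$(\mathcal A_1)$ Choose $\alpha_k\in[0,1)$ and put $y^k:=x^k+\alpha_k(x^k-x^{k-1})$. Find $\lambda_k>0$, $w^k\in X$ and $u^k\in A(w^k)$ such that

$$y^k-w^k-\lambda_ku^k\preceq\sigma(y^k-w^k). \tag{2.3}$$

$(\mathcal A_2)$ Choose $\rho_k\in(0,1]$ and put

$$x^{k+1}:=y^k-\rho_k\lambda_ku^k. \tag{2.4}$$

All parameters may depend on the iterates. The update (2.4) is of the extragradient type introduced in [21], and Bregman distances were used to measure relative errors in [22].

The exact choice $w^k=J_{\lambda_k}(y^k)$, $u^k=(y^k-w^k)/\lambda_k$ always satisfies (2.3) and gives RIPPA. How much error (2.3) allows depends on the space.

In Hilbert space $G_v(h)=\|h\|^2/2$, so $\mathcal L$ consists of all linear maps of norm at most $1$. Using maps of rank one, we see that $e\preceq h$ if and only if $\|e\|\le\|h\|$. Remark 1 below shows that the algorithm of [1], overrelaxation included, is then an instance of (2.3)–(2.4).

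In $L^p$ we have $G_v(h)=\int b(v+h,v)$, where

$$b(s,t):=|s|^p/p-|t|^p/p-|t|^{p-1}\operatorname{sgn}(t)(s-t).$$

Let $m(s):=|s|^{p/2}\operatorname{sgn}s$. There is a constant $C_p\ge1$ such that, for all real $s,t$,

$$C_p^{-1}(m(s)-m(t))^2\le b(s,t)\le C_p(m(s)-m(t))^2,\qquad b(2t-s,t)\le C_p\,b(s,t). \tag{2.5}$$

Indeed, the three functions being compared are continuous and $p$-homogeneous. On the unit circle they vanish only where $s=t$, and near those points each is asymptotic to a positive multiple of $(s-t)^2$.

By (2.5) and convexity, multiplication by a measurable function with values in $[-1/C_p,1]$ belongs to $\mathcal L$. Hence (2.3) holds if

$$|y^k-w^k-\lambda_ku^k|\le(\sigma/C_p)\,|y^k-w^k|\quad\text{almost everywhere.}$$

The next lemma describes what happens when the operator implicit in (2.3) is frozen. The map $W$ below is a warped resolvent in the sense of [10].

**Lemma 2.1.** *Let $t>0$ and $K=\sigma L$, with $L\in\mathcal L$ and $\sigma\in[0,1)$. For each $y\in X$ there is a unique $w=W(y)$ such that $(I-K)(y-w)\in tA(w)$. Set $T(y):=w+K(y-w)$. Then the following hold:*

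(i) *$W$ is Lipschitz with constant $2/(1-\sigma)$, and $W(\bar x)=T(\bar x)=\bar x$ for $\bar x\in S$.*

(ii) *For $y,y',r\in X$, put $v:=W(y+r)-W(y')$ and $\tilde r:=(Kr-r)/(1-\sigma)$. Then*

$$\varphi\big(T(y+r)-r-T(y')\big)\le\varphi(y-y')-(1-\sigma)\big[G_v(y-y'-v)-G_v(\tilde r)\big]. \tag{2.6}$$

(iii) *$T$ is nonexpansive. Moreover, with $v=W(y)-W(y')$,*

$$G_v(T(y)-T(y')-v)\le G_v(y-y'-v).$$

*Proof.* The inclusion is equivalent to $w=J_t(Kw+(I-K)y)$. The right-hand side is a $\sigma$-contraction in $w$ and is $2$-Lipschitz in $y$. This gives existence, uniqueness and (i).

For (ii), put $h:=y+r-y'-v$. Then

$$y-y'=v+h-r,\qquad T(y+r)-r-T(y')=v+Kh-r.$$

Accretivity gives $\langle\varphi'(v),(I-K)h\rangle\ge0$, so

$$\varphi(v+h-r)-\varphi(v+Kh-r)\ge G_v(h-r)-G_v(Kh-r).$$

Since $Kh-r=\sigma L(h-r)+(1-\sigma)\tilde r$, convexity and the definition of $\mathcal L$ yield

$$G_v(Kh-r)\le\sigma G_v(h-r)+(1-\sigma)G_v(\tilde r).$$

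This proves (2.6). Taking $r=0$ in the last two inequalities proves (iii). ∎

**Theorem 2.2.** *Let $X$ be uniformly convex with Fréchet differentiable norm, and let $A$ be m-accretive with $S\ne\emptyset$. Let $(x^k)$ be generated by* (2.3)–(2.4)*, where $\sigma\in[0,1)$ and the parameters $\alpha_k$ and $\rho_k\in(0,1]$ satisfy* (1.3) *and* (1.4)*. Assume one of the conditions*

(a) $\sum\psi(\alpha_k\|x^k-x^{k-1}\|)<\infty$;

(b) $R_2\le(1-\alpha)^2/(1+\alpha)^2$.

*Then the following hold:*

(i) *$\lim_k\|x^k-\bar x\|$ exists for each $\bar x\in S$, and $\|x^{k+1}-w^k\|\to0$.*

(ii) *If* (1.2) *also holds, then $\|u^k\|\to0$ and $(x^k)$ converges weakly to a point of $S$.*

*Proof.* Write $d_k:=x^k-x^{k-1}$ and $a_k:=y^k-w^k$. By (2.3) there are operators $K_k\in\sigma\mathcal L$ with $\lambda_ku^k=(I-K_k)a_k$. In particular,

$$(1-\sigma)\|a_k\|\le\lambda_k\|u^k\|\le2\|a_k\|. \tag{2.7}$$

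Let $W_k,T_k$ be the maps of Lemma 2.1 for the pair $(K_k,\lambda_k)$. Then

$$w^k=W_k(y^k),\qquad x^{k+1}=(1-\rho_k)y^k+\rho_kT_k(y^k). \tag{2.8}$$

Under either (a) or (b), we shall establish two properties.

(P1) $a_k\to0$.

(P2) There are nonexpansive maps $U_{k,j}:X\to X$, $k\ge j$, that fix every point of $S$ and satisfy

$$\lim_{j\to\infty}\ \sup_{k\ge j}\|x^k-U_{k,j}(x^j)\|=0.$$

Since $d_{k+1}=\alpha_kd_k-\rho_k\lambda_ku^k$, property (P1) together with (2.7) and (1.3) implies

$$\lambda_ku^k\to0,\qquad d_k\to0,\qquad x^k-w^k\to0,\qquad x^{k+1}-w^k\to0. \tag{2.9}$$

*Case* (a). We first reduce to $\rho_k\equiv1$. Replace

$$\lambda_k\ \text{ by }\ \rho_k\lambda_k,\qquad K_k\ \text{ by }\ (1-\rho_k)I+\rho_kK_k,\qquad \sigma\ \text{ by }\ 1-R_1(1-\sigma). \tag{2.10}$$

Because $\mathcal L$ is convex and contains $0$ and $I$, the same points $x^k,w^k,u^k$ satisfy (2.3)–(2.4) with these new data and $\rho_k\equiv1$.

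As in [6], we use the sums of products of the inertial parameters,

$$\beta_k:=\sum_{i\ge k}\alpha_k\alpha_{k+1}\cdots\alpha_i.$$

They satisfy $\beta_k=\alpha_k(1+\beta_{k+1})$ and $\beta_k\le\alpha_k/(1-\alpha)$. Set

$$\xi^k:=x^k+\beta_kd_k,\qquad r_k:=\beta_{k+1}(a_k-\alpha_kd_k).$$

Direct substitution gives

$$\xi^{k+1}=\xi^k-(1+\beta_{k+1})\lambda_ku^k,\qquad \xi^k+r_k-w^k=(1+\beta_{k+1})a_k.$$

Let $\widehat W_k,\widehat T_k$ be the maps of Lemma 2.1 for the pair $(K_k,(1+\beta_{k+1})\lambda_k)$. The two identities say that

$$\widehat W_k(\xi^k+r_k)=w^k,\qquad \xi^{k+1}=\widehat T_k(\xi^k+r_k)-r_k. \tag{2.11}$$

Put $s_k:=\alpha_k\|d_k\|$. Condition (a) implies $s_k\to0$, so both $\xi^k-x^k$ and $\xi^k-y^k$ tend to $0$. By (2.7), $(1-\sigma)\|a_k\|\le s_k+\|d_{k+1}\|$. Since $\beta_{k+1}\le\alpha_{k+1}/(1-\alpha)$, it follows that

$$\|r_k\|\le C(s_k+s_{k+1}).$$

Here and in the rest of this case, $C$ denotes constants independent of $k$. Thus $r_k\to0$, and $\varepsilon_k:=\psi(\|r_k\|)$ is summable by (a) and (2.2).

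Take any $y'\in X$ and put $v:=w^k-\widehat W_k(y')$. Lemma 2.1(i) and (2.11) give $\|v\|\le C(1+\|\xi^k-y'\|)$. Using (2.6) and (2.2), we obtain

$$\varphi(\xi^{k+1}-\widehat T_k(y'))+(1-\sigma)G_v(\xi^k-y'-v)\le\varphi(\xi^k-y')+C\big(1+\varphi(\xi^k-y')\big)\varepsilon_k, \tag{2.12}$$

where $C$ does not depend on $y'$.

Define $U_{k,j}:=\widehat T_{k-1}\circ\dots\circ\widehat T_j$, with $U_{j,j}=I$. Iterating (2.12) yields

$$1+\varphi(\xi^k-U_{k,j}(y'))\le\big(1+\varphi(\xi^j-y')\big)\exp\Big(C\sum_{i\ge j}\varepsilon_i\Big).$$

The choice $y'=x^j$ proves (P2), because $\xi^k-x^k\to0$.

The choice $y'=\bar x\in S$ shows that $(\xi^k)$ is bounded, and hence so is $(w^k)$. Summing (2.12) with $y'=\bar x$ then gives

$$\sum G_{w^k-\bar x}(\xi^k-w^k)<\infty.$$

By (2.1), $\xi^k-w^k\to0$. This proves (P1).

*Case* (b). We rewrite the two-step recursion in terms of convex combinations. This device is familiar from the study of monotonicity-preserving multistep methods [13]. Set

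$$\beta:=\frac{2\alpha}{1-\alpha},\qquad \xi^k:=x^k+\beta d_k,\qquad \gamma_k:=\frac{\alpha_k}{\beta}\in\Big[0,\frac{1-\alpha}2\Big],$$

with $\gamma_k:=0$ if $\alpha=0$. By (2.8),

$$\begin{aligned}
y^k&=(1-\gamma_k)x^k+\gamma_k\xi^k,\\
x^{k+1}&=(1-\rho_k)y^k+\rho_kT_k(y^k),\\
\xi^{k+1}&=\big[(1+\beta)(1-\rho_k)(1-\gamma_k)-\beta\big]x^k+(1+\beta)(1-\rho_k)\gamma_k\xi^k+(1+\beta)\rho_kT_k(y^k).
\end{aligned} \tag{2.13}$$

In each line the coefficients add up to $1$. They are all nonnegative, because (b) gives $1-\rho_k\ge4\alpha/(1+\alpha)^2$ and therefore

$$(1+\beta)(1-\rho_k)(1-\gamma_k)\ge\frac{1+\alpha}{1-\alpha}\cdot\frac{4\alpha}{(1+\alpha)^2}\cdot\frac{1+\alpha}2=\beta.$$

Consequently, formulas (2.13) define a map $\Phi_k:(x^k,\xi^k)\mapsto(x^{k+1},\xi^{k+1})$ on $X\times X$ that is nonexpansive for the maximum of the two norms. It fixes $(\bar x,\bar x)$ for every $\bar x\in S$.

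Fix $\bar x\in S$. The sequence $M_k:=\max\{\|x^k-\bar x\|,\|\xi^k-\bar x\|\}$ is nonincreasing; call its limit $M$. We have

$$\|T_k(y^k)-\bar x\|\le\|y^k-\bar x\|\le M_k.$$

The point $T_k(y^k)$ has weight at least $R_1$ in the last two lines of (2.13). Hence

$$M_{k+1}\le(1-R_1)M_k+R_1\|T_k(y^k)-\bar x\|.$$

It follows that $\|T_k(y^k)-\bar x\|$ and $\|y^k-\bar x\|$ both tend to $M$. Applying (2.6) with $r=0$ and $y'=\bar x$ gives $G_{w^k-\bar x}(a_k)\to0$. The sequences $(y^k)$ and $(w^k)$ are bounded, so (2.1) proves (P1).

Let $U_{k,j}(x)$ be the first component of $\Phi_{k-1}\circ\dots\circ\Phi_j(x,x)$. This map is nonexpansive, fixes the points of $S$, and satisfies

$$\|x^k-U_{k,j}(x^j)\|\le\beta\|d_j\|.$$

By (2.9), property (P2) holds.

To finish, we need a replacement for Opial's lemma. The following argument is that of Reich [17], adapted to (P2).

**Lemma 2.3.** *If $(x^k)$ satisfies* (P2)*, then $\lim_k\|x^k-\bar x\|$ exists for each $\bar x\in S$, and $(x^k)$ has at most one weak cluster point in $S$.*

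*Proof.* Let $\delta_j:=\sup_{k\ge j}\|x^k-U_{k,j}(x^j)\|$. For $k\ge j$ we have $\|x^k-\bar x\|\le\|x^j-\bar x\|+\delta_j$, which proves the first assertion.

Fix $z_1,z_2\in S$ and $t\in(0,1)$. Put $c^k:=tx^k+(1-t)z_1$ and $\ell:=\lim_k\|x^k-z_1\|$. For $k\ge j$,

$$\|U_{k,j}(c^j)-z_1\|\le t\|x^j-z_1\|,\qquad \|x^k-U_{k,j}(c^j)\|\le(1-t)\|x^j-z_1\|+\delta_j.$$

Thus the vectors $(U_{k,j}(c^j)-z_1)/t$ and $(x^k-U_{k,j}(c^j))/(1-t)$ have norm at most $\ell+o(1)$ as $j\to\infty$, uniformly in $k\ge j$. Their convex combination with weights $t$ and $1-t$ is $x^k-z_1$, whose norm tends to $\ell$. By uniform convexity their difference tends to zero, that is,

$$\lim_{j\to\infty}\sup_{k\ge j}\|U_{k,j}(c^j)-c^k\|=0.$$

Since $\|U_{k,j}(c^j)-z_2\|\le\|c^j-z_2\|$, it follows that $\lim_k\|c^k-z_2\|$ exists.

With $v:=z_1-z_2$, we have

$$\varphi(c^k-z_2)=\varphi(v)+t\langle\varphi'(v),x^k-z_1\rangle+G_v(t(x^k-z_1)).$$

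By Fréchet differentiability, the last term is $o(t)$ as $t\to0$, uniformly in $k$. Hence $\langle\varphi'(v),x^k\rangle$ converges. If $z_1$ and $z_2$ are both weak cluster points, then $\|v\|^q=\langle\varphi'(v),z_1-z_2\rangle=0$. ∎

Assertion (i) of the theorem follows from Lemma 2.3 and (2.9).

Now assume (1.2). Then $u^k\to0$ by (2.9). Since $w^k=J_1(w^k+u^k)$, we obtain $\|w^k-J_1(w^k)\|\le\|u^k\|\to0$.

Browder's demiclosedness principle [8] states that, for a nonexpansive map $F$ on a uniformly convex space, $z^k\rightharpoonup z$ and $z^k-F(z^k)\to0$ imply $F(z)=z$. Applying it to $J_1$ and using $x^k-w^k\to0$, we find that every weak cluster point of $(x^k)$ lies in $S$. The sequence is bounded and $X$ is reflexive, so Lemma 2.3 proves (ii). ∎

*Remark* 1. Theorem 2.2 contains [1, Thm. 2.2]. Denote the parameters of [1] by $\hat\lambda_k,\hat\rho_k,\hat\sigma$. In our variables, that algorithm selects $u^k\in A(w^k)$ with

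$$\|\hat\lambda_ku^k-a_k\|\le\hat\sigma\max\{\|a_k\|,\hat\lambda_k\|u^k\|\}.$$

It stops at a solution if $u^k=0$. Otherwise it takes the relaxed projection

$$x^{k+1}=y^k-\hat\rho_k\theta_ku^k,\qquad \theta_k:=\langle u^k,a_k\rangle/\|u^k\|^2.$$

By [1, Lemma 2.1], $\theta_k\|u^k\|\ge(1-\hat\sigma)\|a_k\|\ge(1-\hat\sigma)^2\hat\lambda_k\|u^k\|$. Consequently,

$$\|a_k-\hat\rho_k\theta_ku^k\|^2=\|a_k\|^2-\hat\rho_k(2-\hat\rho_k)\theta_k^2\|u^k\|^2\le\sigma^2\|a_k\|^2,$$

where $\sigma^2:=1-(1-\hat\sigma)^2\inf_k\hat\rho_k(2-\hat\rho_k)<1$. Thus (2.3)–(2.4) hold with $\rho_k\equiv1$ and $\lambda_k=\hat\rho_k\theta_k$. Moreover, (1.2) passes from $\hat\lambda_k$ to $\lambda_k$. Since $\psi(s)=s^2/2$, condition (a) is exactly (1.7).

*Remark* 2. In $L^p$, the standard bounds for $b(t+h,t)$ are $C|h|^p$ if $p\le2$ and $C(|t|+|h|)^{p-2}h^2$ if $p\ge2$. With Hölder's inequality they give $\psi(s)\le C's^{\min\{p,2\}}$ for $s\le1$. Hence (a) holds whenever

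$$\sum\big(\alpha_k\|x^k-x^{k-1}\|\big)^{\min\{p,2\}}<\infty.$$

In particular, (1.5) or (1.7) suffices for $2\le p<\infty$.

Condition (b) allows no inertia when $\rho_k\equiv1$. In a fixed $L^p$ space one can do better. The next result is an $L^p$ counterpart of [1, Prop. 2.5].

**Proposition 2.4.** *Let $X=L^p$ with $1<p<\infty$ and $q=p$. Theorem* 2.2 *remains true if conditions* (a) *and* (b) *are replaced by*

$$\alpha\le\frac{R_1(1-\sigma)}{72\,C_p^3},$$

*where $C_p$ is the constant in* (2.5)*.*

*Proof.* Write $C=C_p$. By (2.10) we may assume that $\rho_k\equiv1$ and $\alpha\le(1-\sigma)/(72C^3)$. We verify (P1) and (P2).

Consider two solutions, for $k\ge j$, of the frozen recursion

$$z^{k+1}=T_k\big(z^k+\alpha_k(z^k-z^{k-1})\big). \tag{2.14}$$

Let $e^k$ be their difference. Put $D(f,g):=G_g(f-g)$ and

$$f^k:=e^k+\alpha_k(e^k-e^{k-1}),\qquad \varphi_k:=\varphi(e^k),\qquad \Delta_k:=D(e^{k-1},e^k).$$

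Lemma 2.1 provides $v_k\in X$ such that

$$\varphi_{k+1}\le\varphi(f^k)-(1-\sigma)D(f^k,v_k),\qquad D(e^{k+1},v_k)\le D(f^k,v_k). \tag{2.15}$$

Convexity and the last inequality in (2.5) give $D(f^k,e^k)\le C\alpha_k\Delta_k$. Therefore

$$\varphi(f^k)=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1}+\Delta_k)+D(f^k,e^k)\le\varphi_k+\alpha_k\big(\varphi_k-\varphi_{k-1}+(1+C)\Delta_k\big). \tag{2.16}$$

By (2.5), $D(f,g)$ is within a factor $C$ of $\|m(f)-m(g)\|_{L^2}^2$. Apply the triangle inequality in $L^2$ along the chain $e^k,f^k,v_k,e^{k+1}$. This gives

$$\Delta_{k+1}\le3C^2\big[C\alpha_k\Delta_k+2D(f^k,v_k)\big]. \tag{2.17}$$

Set $c:=(1-\sigma)/(6C^2)$ and $\omega_k:=\varphi_k-\varphi_{k-1}+3C\Delta_k$. Combining (2.15)–(2.17), we get

$$\varphi_{k+1}-\varphi_k+c\Delta_{k+1}\le\alpha_k\omega_k\le\alpha[\omega_k]_+, \tag{2.18}$$

where $[t]_+:=\max\{t,0\}$. In particular, $[\omega_{k+1}]_+\le\alpha[\omega_k]_++3C\Delta_{k+1}$, and hence

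$$(1-\alpha)\sum_{k=j}^n[\omega_k]_+\le[\omega_j]_++3C\sum_{k=j+1}^n\Delta_k.$$

Sum (2.18) and insert this bound. Since $\alpha\le1/2$ and $6C\alpha\le c/2$, the result is

$$\varphi_n+\frac c2\sum_{k=j+1}^n\Delta_k\le\varphi_j+[\omega_j]_+\qquad(n\ge j). \tag{2.19}$$

First compare $(x^k)$ with the constant solution $\bar x\in S$. By (2.19), $(x^k)$ is bounded and $\sum G_{x^k-\bar x}(-d_k)<\infty$. Thus $d_k\to0$ by (2.1). Then $\lambda_ku^k=\alpha_kd_k-d_{k+1}\to0$, and (2.7) gives (P1).

Next let $U_{k,j}(x)$ be the solution of (2.14) with $z^{j-1}=z^j=x$. For two such solutions $\omega_j=0$, so $U_{k,j}$ is nonexpansive by (2.19). It also fixes the points of $S$.

Finally compare $x^k$ with $U_{k,j}(x^j)$. Here $e^j=0$ and $e^{j-1}=-d_j$, so (2.19) yields

$$\varphi(x^k-U_{k,j}(x^j))\le3C\varphi(d_j).$$

The right-hand side tends to $0$, which proves (P2). ∎

## 3. Optimality of the bound between inertia and relaxation

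Let $\ell^p_n$ denote $\mathbb R^n$ with the $p$-norm. The next result shows that condition (b) cannot be weakened for constant parameters, even for exact iterations in finite dimension.

**Theorem 3.1.** *Let $\alpha\in[0,1)$ and $\rho\in(0,2)$ satisfy*

$$\rho>\Big(\frac{1-\alpha}{1+\alpha}\Big)^2.$$

*Then there exist $n\in\mathbb N$ and $p_0\ge2$ with the following property. For every $p\in[p_0,\infty)$ there is an m-accretive operator on $\ell^p_n$, with exactly one zero, for which RIPPA with $\alpha_k\equiv\alpha$, $\rho_k\equiv\rho$ and $\lambda_k\equiv1$ has a nonconstant periodic orbit. The same holds in $\ell^p$ and in $L^p(0,1)$.*

*Proof.* Put $\rho^*:=1+1/(1+2\alpha)$. Suppose first that $\rho\ge\rho^*$. Take the operator with $J_1=(1-\rho^*/\rho)I$. It is a positive multiple of $I$ if $\rho>\rho^*$, and has graph $\{0\}\times X$ if $\rho=\rho^*$. Then $x^k=(-1)^kx^0$ is an orbit for any $x^0$. From now on, assume $\rho<\rho^*$.

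Let $\pi(\zeta):=(1+\alpha)\zeta-\alpha\zeta^2$, and define $(h_j)_{j\ge1}$ by

$$\sum_{j\ge1}h_j\zeta^j=\frac{\rho\,\pi(\zeta)}{1-(1-\rho)\pi(\zeta)}. \tag{3.1}$$

We claim that $(h_j)$ has the following property.

(H) The sequence decays exponentially, has sum $1$, and for every $m\ge1$ some $m$ consecutive terms have a negative sum.

If $\rho=1$, then $\alpha>0$ and $(h_j)=(1+\alpha,-\alpha,0,\dots)$, so (H) is clear.

If $\rho\ne1$, let $z_1,z_2$ be the roots of $z^2-(1-\rho)(1+\alpha)z+(1-\rho)\alpha$. There are two cases.

- For $\rho<1$, the hypothesis says that the discriminant is negative. The roots are nonreal conjugates, and $|z_1|^2=(1-\rho)\alpha<1$.
- For $1<\rho<\rho^*$, they are real and can be ordered so that $-1<z_1<0\le z_2<|z_1|$.

In both cases,

$$h_j=\frac{\rho}{1-\rho}\cdot\frac{z_1^{j+1}-z_2^{j+1}}{z_1-z_2}\qquad(j\ge1).$$

This decays exponentially, and setting $\zeta=1$ in (3.1) gives $\sum h_j=1$. Moreover,

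$$h_{j+1}+\dots+h_{j+m}=c_1z_1^j+c_2z_2^j,$$

where $c_1\ne0$ because $z_1\ne0$ and $z_1^m\ne1$. In either case this expression is negative for some $j\ge0$. This proves (H).

The main step is the next lemma. Its use of Lipschitz functions as coordinates in the maximum norm is inspired by the examples of Bravo and Cominetti [7] for the Krasnosel'skii–Mann iteration.

**Lemma 3.2.** *Under* (H)*, there is a periodic sequence $(w^k)_{k\in\mathbb Z}$ in some $\mathbb R^n$, with period at least $2$ and distinct terms within a period, that has the following property. Put*

$$u^k:=\sum_{j\ge1}h_jw^{k-j}-w^k.$$

*Whenever $w^k\ne w^l$, every coordinate $\nu$ at which $\|w^k-w^l\|_\infty$ is attained satisfies*

$$(w^k-w^l)_\nu\,(u^k-u^l)_\nu>0. \tag{3.2}$$

*Proof.* For bounded $f:\mathbb Z\to\mathbb R$ and $m\ge1$, set

$$Vf(k):=\sum_{j\ge1}h_jf(k-j)-f(k),\qquad \Gamma_m(f):=Vf(m)-Vf(0).$$

Let $H_j:=\sum_{i>j}h_i$ and $\nabla f(k):=f(k)-f(k-1)$. Summation by parts gives

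$$\Gamma_m(f)=\sum_{j\ge0}H_j\big[\nabla f(-j)-\nabla f(m-j)\big]. \tag{3.3}$$

Put $\tau_i:=\sum_{j\ge i}|H_j|$ and $C_0:=2\sum_{i\ge0}\tau_i<\infty$.

*Step 1: a metric on $\mathbb Z$ and extremal functions.* Choose $i_0$ with $h_{i_0}<0$. Let $g(k):=1$ if $k\ge1$ or $k=-i_0$, and $g(k):=0$ otherwise. Then

$$Vg(0)=h_{i_0},\qquad |Vg(m)|\le\sum_{j\ge m}|h_j|.$$

Hence $\Gamma_m(g)\ge-\|h\|_1$ for all $m\geq 1$, and there is $m_0\ge1$ such that $\Gamma_m(g)\ge|h_{i_0}|/2$ for $m>m_0$.

By (H), for each $m\le m_0$ there is $j_m\ge0$ with $H_{j_m}-H_{j_m+m}<0$. Define

$$\gamma:=\min_{m\le m_0}(H_{j_m+m}-H_{j_m})>0,\qquad \eta:=\frac{\gamma}{2\|h\|_1}.$$

Choose an integer $N>m_0+\max_{m\le m_0}j_m$ so large that

$$\frac{C_0}N\le\gamma_0:=\frac14\min\{\gamma,\ \eta|h_{i_0}|\}.$$

For $m\ge1$ and $N<M\le2N$, define $f_{m,M}$ by $f_{m,M}(0)=0$ and by its increments. These equal $1$ on the integer interval $(m-M,m]$ if $m\le M$, equal $1$ on $(0,M]$ if $m>M$, and vanish elsewhere. By (3.3),

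$$\Gamma_m(f_{m,M})=-\sum_{j=|M-m|}^{\max\{M,m\}-1}H_j\ \ge\ -\tau_{|M-m|}.$$

When $m\le m_0$, we modify $f_{m,M}$ by changing its increment at $-j_m$ from $1$ to $0$. This is possible because $j_m<M-m$. The coefficient of that increment in (3.3) is $H_{j_m}-H_{j_m+m}$, so the change increases $\Gamma_m(f_{m,M})$ by at least $\gamma$.

In all cases,

$$|f_{m,M}(k)-f_{m,M}(l)|\le\min\{|k-l|,M\},$$

with equality for $(k,l)=(m,0)$. For integers $s\ge0$, define

$$\delta(s):=\eta\min\{s,1\}+\frac1N\sum_{M=N+1}^{2N}\min\{s,M\},\qquad f_m:=\eta g+\frac1N\sum_{M=N+1}^{2N}f_{m,M}.$$

The function $\delta$ is nondecreasing and subadditive, and it is constant for $s\ge2N$. By construction,

$$|f_m(k)-f_m(l)|\le\delta(|k-l|),\qquad f_m(m)-f_m(0)=\delta(m).$$

Furthermore,

$$\Gamma_m(f_m)\ge
\begin{cases}
\gamma-\eta\|h\|_1-C_0/N,& m\le m_0,\\
\eta|h_{i_0}|/2-C_0/N,& m>m_0.
\end{cases}$$

In both cases $\Gamma_m(f_m)\ge\gamma_0>0$.

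*Step 2: passage to a cycle.* Take an integer $P\ge2N$. Equip $\mathbb Z/4P\mathbb Z$ with the metric $\delta(|k-l|_c)$, where $|\cdot|_c$ is the cyclic distance.

Let $1\le m\le2P$. On the interval $[-P,m]$ this metric coincides with $\delta(|k-l|)$, because $\delta$ is constant beyond $P$.

A real function $f$ that is Lipschitz with constant $\kappa$ on a finite subset $E$ of a metric space extends, with the same constant, by McShane's formula

$$x\mapsto\min_{e\in E}\{f(e)+\kappa\operatorname{dist}(x,e)\}.$$

Extend the restriction of $f_m$ to $[-P,m]$ in this way to a $1$-Lipschitz function $F_m$ on the cycle. Regard $F_m$ as a periodic function on $\mathbb Z$.

The functions $F_m$ and $f_m$ agree on $[-P,m]$ and differ by at most $2\delta(2N)$ elsewhere. Thus

$$|\Gamma_m(F_m)-\Gamma_m(f_m)|\le4\delta(2N)\sum_{j>P}|h_j|.$$

Fix $P$ so large that $\Gamma_m(F_m)>0$ for all $1\le m\le2P$.

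Now raise $F_m$ by $\varepsilon/2$ on the residue class of $m$, and lower it by $\varepsilon/2$ on the residue class of $0$. Take $\varepsilon>0$ small enough to keep all the numbers $\Gamma_m(F_m)$ positive. After this change,

$$F_m(m)-F_m(0)=\delta(m)+\varepsilon,$$

whereas

$$|F_m(k)-F_m(l)|\le\delta(|k-l|_c)+\varepsilon/2\qquad\text{if }\{k,l\}\ne\{0,m\}\text{ modulo }4P.$$

*Step 3: the vectors.* Index the coordinates by pairs $(m,s)$, with $1\le m\le2P$ and $s\in\mathbb Z/4P\mathbb Z$. Define

$$w^k_{(m,s)}:=F_m(k-s),\qquad\text{so that}\qquad u^k_{(m,s)}=VF_m(k-s).$$

Let $k\ne l$ modulo $4P$. By Step 2,

$$\|w^k-w^l\|_\infty=\delta(|k-l|_c)+\varepsilon,$$

and this value is attained exactly at the coordinates for which $\{k-s,l-s\}=\{0,m\}$ modulo $4P$. At such a coordinate, the product in (3.2) equals $(\delta(m)+\varepsilon)\Gamma_m(F_m)$, which is positive. ∎

We return to the proof of Theorem 3.1. There are only finitely many points $w^k$. By (3.2), for a sufficiently large $c>0$ there is $\kappa<1$ such that

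$$\|(w^k-u^k/c)-(w^l-u^l/c)\|_\infty\le\kappa\|w^k-w^l\|_\infty\qquad\text{for all }k,l.$$

Apply McShane's formula to each coordinate of the map $w^k\mapsto w^k-u^k/c$. This produces $F:\mathbb R^n\to\mathbb R^n$ that is $\kappa$-Lipschitz for the maximum norm.

Choose $p_0\ge2$ with $n^{1/p_0}\kappa<1$. For $p\ge p_0$, the map $F$ is a strict contraction of $\ell^p_n$. Define

$$A:=c(I-F).$$

The equation $w+\lambda A(w)=y$ reads $w=(y+\lambda cF(w))/(1+\lambda c)$. It has a unique solution, which depends nonexpansively on $y$. So $A$ is m-accretive, and its only zero is the fixed point of $F$. Also, $A(w^k)=u^k$.

Set

$$y^k:=w^k+u^k=\sum_{j\ge1}h_jw^{k-j},\qquad x^{k+1}:=(1-\rho)y^k+\rho w^k.$$

Then $w^k=J_1(y^k)$. Multiplying (3.1) by its denominator, and reading $\zeta$ as the backward shift, gives

$$y^k=(1+\alpha)\big[(1-\rho)y^{k-1}+\rho w^{k-1}\big]-\alpha\big[(1-\rho)y^{k-2}+\rho w^{k-2}\big]=(1+\alpha)x^k-\alpha x^{k-1}.$$

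Thus $(x^k)$ is a periodic orbit of RIPPA. It is not constant, since otherwise $(y^k)$ and $(w^k)$ would be constant.

Finally, $\ell^p$ and $L^p(0,1)$ contain isometric copies of $\ell^p_n$ that are ranges of projections $\Pi$ of norm one. The operator $c(I-F\circ\Pi)$ gives the same orbit in those spaces. ∎

Theorems 2.2(b) and 3.1 together give the following characterization.

**Corollary 3.3.** *For constant parameters $\alpha\in[0,1)$ and $\rho\in(0,2)$, the following are equivalent:*

(i) *In every uniformly convex space with Fréchet differentiable norm, for every m-accretive operator with a zero and all $(\lambda_k)$ satisfying* (1.2)*, every RIPPA sequence converges weakly to a zero.*

(ii) *The same holds in every space $\ell^p_n$, $2\le p<\infty$, with $\lambda_k\equiv1$.*

(iii) $\rho\le(1-\alpha)^2/(1+\alpha)^2$.

*Remark* 3. For $\alpha=0$ condition (1.5) is void, yet Theorem 3.1 applies to every $\rho\in(1,2)$. Some restriction on overrelaxation is therefore unavoidable when [1, Thm. 2.2] is extended to Banach spaces.

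For $\rho=1$, Proposition 2.4 shows that each $L^p(0,1)$, $1<p<\infty$, admits a nontrivial interval $[0,\alpha]$ of constant inertial parameters. By Theorem 3.1, the length of the largest such interval tends to $0$ as $p\to\infty$. We have not determined its exact value for a fixed $p\ne2$, and we do not claim that the exponent in Remark 2 is optimal.
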